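# The Nakamura Number of an Ordering Cone and Strong Solutions of Generalized Quasi-vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear scalarization yields weak solutions of vector quasi-equilibrium problems with compact convex constraints and continuous cone-quasiconvex data. We give a condition on the ordering cones alone under which the same data admit strong solutions. For a pointed closed convex cone with nonempty interior, let $\nu$ be the least number of its nonzero vectors whose infimum is zero. Given a continuously varying family of such cones in $R^m$ and a decision set of dimension $n\leqslant\infty$, we prove that a properly efficient solution exists if $\nu>\min\{n+1,m\}$ at every point. Neither monotonicity nor any strict form of quasiconvexity is assumed. For $m\geqslant3$, the cones with $\nu>m$ form an open dense set. For every finite $n\geqslant1$, strong solvability fails for some polyhedral cone with $\nu=n+1$. For the wider class of diagonally quasiconvex problems, with a fixed cone and finite $n$, the condition $\nu>n+1$ is necessary and sufficient, and the best trade-off bound is determined.

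**Mathematics Subject Classifications.** 90C29, 90C33, 91B14

**Key words:** generalized quasi-vector equilibrium, Nakamura number, proper efficiency, scalarization, variable domination structure

## 1. Introduction and Preliminaries

A vector equilibrium problem has two basic solution concepts. A weak solution excludes feasible improvements in the interior of the ordering cone. A strong solution excludes all nonzero improvements in the cone, and so corresponds to Pareto efficiency. Its existence is harder to prove, because the set of improvements is not open. Chen and Hou [6] raised this question for vector variational inequalities. The answers known to us use generalized monotonicity, a closedness assumption on the sets where no improvement occurs, or enough convexity to apply a strictly positive linear functional (see [1, 9, 10, 14]).

Variable domination structures go back to Yu [23]. Chen, Yang and Yu [7] extended the scalarization function of [12] to such structures. They obtained weak solutions of generalized quasi-vector equilibrium problems from continuity and cone-quasiconvexity, without monotonicity.

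In this paper we ask for which cones these hypotheses already give strong solutions. We attach to a cone $K$ a number $\nu(K)\in\{2,3,\ldots,\infty\}$. For pointed cones in a finite-dimensional space $X$ and a decision set $Y$, the condition
$$\nu>\min\{\dim Y+1,\ \dim X\}$$
gives a strong solution. Its trade-offs are bounded by a constant that does not depend on the objective map. The condition holds for every $Y$ if the cone is, for example, the copositive cone, a nonpolyhedral cone in $R^3$, or a polyhedral cone with sufficiently many facets in general position. For polyhedral cones no continuous strongly monotone function preserves quasiconvexity, so a reduction to a scalar quasiconvex problem, as in [7], is unavailable.

The invariant is modelled on the Nakamura number of a voting game [18]. The threshold $\dim Y+1$, and its derivation from Carathéodory's theorem, are those of the core theorems of Greenberg [15], Schofield [20] and Strnad [22]. Our voters are the extreme rays of the dual cone, which may be infinite in number and may change from point to point. Voting bounds that depend on the dimension of a space of voter types occur in [5], for a fixed preference profile. Our threshold $\dim X$ comes from a Borsuk–Ulam argument, and allows the objective, the cone and the constraint to depend on the solution.

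Let $E$, $Z$ and $X\neq\{0\}$ be real locally convex Hausdorff spaces. An *ordering cone* is a pointed closed convex cone with nonempty interior. For a convex cone $K$, we write $a\leqslant b$ if $b-a\in K$. We write $t_+=\max\{t,0\}$ and denote convex hulls by co.

**DEFINITION 1.1.** A *domination structure* consists of ordering cones $C(x)\subset X$, $x\in X$, and a continuous map $e$ with $e(x)\in\operatorname{int}C(x)$, such that $C$ and $W(\cdot)=X\setminus\operatorname{int}C(\cdot)$ have closed graphs.

In [7] both maps are upper semi-continuous. This implies closed graphs, and is much more restrictive for cone-valued maps (see [8]).

**DEFINITION 1.2.** Let $Y$ be convex and $K$ a convex cone. A map $h:Y\to X$ is *$K$-quasiconvex at $y$* if, for all $a\in X$ and $v_1,\ldots,v_r\in Y$,
$$y\in\operatorname{co}\{v_1,\ldots,v_r\},\quad h(v_i)\leqslant a\ \ (i=1,\ldots,r)\quad\Longrightarrow\quad h(y)\leqslant a .$$
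It is *$K$-quasiconvex* [17] if this holds at every $y\in Y$.

**DEFINITION 1.3.** A *problem* (GQEP) consists of a domination structure and

(i) nonempty compact convex sets $Y\subset E$ and $D\subset Z$;

(ii) a continuous map $Q:Y\to2^Y$ and an upper semi-continuous map $V:Y\to2^D$, both with nonempty closed convex values;

(iii) continuous maps $g:Y\to X$ and $f:Y\times D\times Y\to X$.

The problem is *quasiconvex* if each $f(y,z,\cdot)$ is $C(g(y))$-quasiconvex. It is *diagonally quasiconvex* if each $f(y,z,\cdot)$ is $C(g(y))$-quasiconvex at $y$.

The first notion is the hypothesis of [7]. The second is weaker, and is a vector form of the diagonal quasiconvexity of [24].

**DEFINITION 1.4.** A pair $(y,z)$ is *feasible* if $y\in Q(y)$ and $z\in V(y)$. A feasible pair is a *strong solution* if
$$f(y,z,y)-f(y,z,v)\notin C(g(y))\setminus\{0\},\quad\forall v\in Q(y).$$
It is a *weak solution* if this holds with $\operatorname{int}C(g(y))$ in place of $C(g(y))\setminus\{0\}$.

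Let $B^*(x)$ be the weakly star compact convex set of all $\phi\in X^*$ with $\phi\geqslant0$ on $C(x)$ and $\phi(e(x))=1$. Let $T(x)$ be the set of its extreme points. When the cone $K$ and the vector $e$ are fixed, we omit $x$ from the notation.

**LEMMA 1.1** [7]. *The function $\xi(x,a)=\min\{t\in R: a\in te(x)-C(x)\}$ is continuous on $X\times X$, and*
$$\xi(x,a)=\max_{\phi\in T(x)}\phi(a).$$

Indeed, the formula is proved in [7] with $B^*(x)$ in place of $T(x)$, and the maximum is attained at an extreme point. The inequalities $\xi(x,a)\leqslant t$ and $\xi(x,a)\geqslant t$ mean that $te(x)-a$ lies in $C(x)$ and in $W(x)$, respectively, so both define closed sets.

Section 2 introduces the invariant and a scalarization function built from $\xi$. Section 3 proves the existence theorem and gives two applications. Section 4 treats sharpness.

## 2. The Nakamura Number and a Nonlinear Scalarization Function

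**DEFINITION 2.1.** The *Nakamura number* $\nu(K)$ of an ordering cone $K$ is the least $k$ for which there are $c_1,\ldots,c_k\in K\setminus\{0\}$ with infimum zero, that is,
$$\bigcap_{i=1}^k(c_i-K)=-K .$$
If there is no such $k$, we put $\nu(K)=\infty$.

Always $\nu(K)\geqslant2$. The inequality $\nu(K)\geqslant3$ says that only comparable pairs have an infimum, so that $(X,K)$ is an antilattice in the sense of Kadison [16].

**DEFINITION 2.2.** For $\alpha\in[0,1]$, put
$$\eta_\alpha(x,a)=(1-\alpha)\xi(x,a)-\alpha\xi(x,-a)=(1-\alpha)\max_{\phi\in T(x)}\phi(a)+\alpha\min_{\phi\in T(x)}\phi(a).$$
For $k\geqslant1$, put
$$\mu(x;a_1,\ldots,a_k)=\sup_{\phi\in T(x)}\min_i\phi(a_i),$$
$$\kappa_k(x)=\inf\{\mu(x;c_1,\ldots,c_k):\ c_i\in C(x),\ \xi(x,c_i)=1\}.$$
Finally, put $\kappa_\infty(x)=\inf_k\kappa_k(x)$.

**REMARK 2.1.** The function $\eta_\alpha$ is the Hurwicz criterion of decision theory, applied to $T(x)$. It is continuous, nondecreasing in $a$, and $\eta_0=\xi$. If $\alpha>0$, pointedness gives $\eta_\alpha(x,-c)<0$ for every $c\in C(x)\setminus\{0\}$. Also $1=\kappa_1\geqslant\kappa_2\geqslant\cdots\geqslant0$.

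The next lemma is a pointwise form of a theorem of Benoist, Borwein and Popovici [4].

**LEMMA 2.1.** *Let $K$ be an ordering cone.*

(i) *For $\phi\in T$ and $a_1,\ldots,a_k\in X$,*
$$\sup\{\phi(a):a\leqslant a_i\ \text{for all } i\}=\min_i\phi(a_i).$$

(ii) *A map $h$ is $K$-quasiconvex at $y$ if and only if $\phi(h(y))\leqslant\max_i\phi(h(v_i))$ whenever $\phi\in T$ and $y\in\operatorname{co}\{v_1,\ldots,v_r\}$.*

*Proof.* (i) Denote the supremum by $p(a_1,\ldots,a_k)$. It is at most $\min_i\phi(a_i)$, and it is finite because $-te$ is a common lower bound for large $t$. The function $p$ is superadditive and positively homogeneous on $X^k$. By the Hahn–Banach theorem, some linear functional $(b_1,\ldots,b_k)\mapsto\sum_i\phi_i(b_i)$ majorizes $p$ and equals $p$ at $(a_1,\ldots,a_k)$.

Since $p(b,\ldots,b)=\phi(b)$ for all $b$, we have $\sum_i\phi_i=\phi$. Since $p\geqslant0$ on $K^k$, each $\phi_i$ is nonnegative on $K$, and hence continuous. Extremality gives $\phi_i=t_i\phi$ with $t_i\geqslant0$ and $\sum_i t_i=1$. Thus
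$$p(a_1,\ldots,a_k)=\sum_it_i\phi(a_i)\geqslant\min_i\phi(a_i).$$

(ii) Necessity follows from (i), applied to the vectors $-h(v_i)$. Sufficiency holds because, by Lemma 1.1, $K=\{a:\phi(a)\geqslant0\ \text{for all }\phi\in T\}$. ∎

**PROPOSITION 2.1.** (i) *Vectors $c_1,\ldots,c_k\in C(x)$ have infimum zero if and only if every $\phi\in T(x)$ vanishes on one of them.*

(ii) *Let $\dim X<\infty$, $k<\infty$, and let $A\subset X$ be nonempty and compact. If $\nu(C(x))>k$ for all $x\in A$, then $\inf_{x\in A}\kappa_k(x)>0$.*

*Proof.* Lemmas 1.1 and 2.1 give
$$\mu(x;a_1,\ldots,a_k)=\sup\{\xi(x,a):\ a_i-a\in C(x)\ \text{for all }i\}.\tag{1}$$
Both statements in (i) therefore say that $\mu(x;c_1,\ldots,c_k)=0$.

Replacing $a$ by $a-\delta e(x)$, we see that (1) remains true with $\operatorname{int}C(x)$ in place of $C(x)$. The graph of $\operatorname{int}C$ is open and $\xi$ is continuous. Hence $\mu$ is jointly lower semi-continuous.

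The function $\xi$ is positive on the compact set $\{(x,c):x\in A,\ c\in C(x),\ \|c\|=1\}$. It follows that the tuples $(x,c_1,\ldots,c_k)$ with $x\in A$, $c_i\in C(x)$ and $\xi(x,c_i)=1$ form a compact set. On this set $\mu$ is positive, so it has a positive minimum. ∎

**EXAMPLE 2.1.** Proposition 2.1(i) makes $\nu$ easy to compute.

(i) A product of two ordering cones has $\nu=2$. This includes $R^m_+$ for $m\geqslant2$.

(ii) In $R^3$, a nonzero $c\in K$ vanishes on at most two points of $T$, and any two adjacent vertices of a polygon $B^*$ arise in this way. Hence $\nu(K)=\lceil N/2\rceil$ if $K$ is polyhedral with $N$ facets, and $\nu(K)=\infty$ otherwise.

(iii) Let $K\subset R^m$, $m\geqslant2$, be polyhedral with $N$ facet normals, any $m$ of which are linearly independent. Then $\nu(K)\geqslant N/(m-1)$, which exceeds $m$ if $N>m(m-1)$.

(iv) Let $K$ consist of the polynomials of degree at most $d$, $d\geqslant2$, that are nonnegative on a compact set $S\subset R^p$ with nonempty interior, and let $e=1$. Then $B^*$ is the convex hull of the evaluations at points $s\in S$. Each evaluation is extreme, because $\|\cdot-s\|^2$ vanishes only at $s$. A product of nonzero polynomials cannot vanish on $S$, so $\nu(K)=\infty$. The copositive cone is the case where $d=2$ and $S$ is a simplex. Here $K$-quasiconvexity means that a cost depending polynomially on an uncertain parameter $s$ is quasiconvex for each $s\in S$.

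**EXAMPLE 2.2.** Let $K$ be the positive cone in the space of bounded self-adjoint operators on an infinite-dimensional complex Hilbert space, with $e=I$. Then $\kappa_k=1/k$. Mutually orthogonal projections give the upper bound. For the lower bound, a positive operator $c_i$ of norm one dominates $(1-\delta)u_iu_i^*$ for some unit vector $u_i$. Ball's theorem [3] gives, for any $k$ unit vectors $u_i$, a unit vector $v$ with $|\langle v,u_i\rangle|^2\geqslant1/k$ for all $i$. The vector state of $v$ belongs to $T$.

**PROPOSITION 2.2.** *Measure the distance between ordering cones in $R^m$ by the Hausdorff distance between their intersections with the unit ball. If $m\geqslant3$, the cones with $\nu>m$ form an open dense set.*

*Proof.* We use two standard facts [19, Chapters 4 and 11]. If $K_j\to K$, each compact subset of $\operatorname{int}K$ lies in $K_j$ for large $j$. Also, passage to the dual cone is continuous.

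Suppose that $K_j\to K$ and that unit vectors $c_{1j},\ldots,c_{mj}\in K_j$ have infimum zero. We may assume $c_{ij}\to c_i\in K$. Let $a$ be a common lower bound of the $c_i$, and let $\delta>0$. For large $j$, the vector $a-\delta e$ is a lower bound of the $c_{ij}$ in the order of $K_j$, so it lies in $-K_j$. Hence $a\in-K$, and $\nu(K)\leqslant m$. This proves openness.

For density, approximate $B^*$ in its affine hull by strictly convex bodies. For the corresponding cones $T$ is infinite, and each nonzero vector of the cone vanishes on at most one point of $T$. Thus $\nu=\infty$. ∎

**PROPOSITION 2.3.** *Let $0\leqslant\alpha\leqslant\kappa_k(x)$, $k<\infty$. If $\eta_\alpha(x,a_i)<0$ for $i=1,\ldots,k$, then some $\phi\in T(x)$ satisfies $\phi(a_i)<0$ for all $i$.*

*Proof.* Put $M_i=\xi(x,a_i)$ and $\omega_i=M_i+\xi(x,-a_i)\geqslant0$, so that $\eta_\alpha(x,a_i)=M_i-\alpha\omega_i$. Let $c_i=(M_ie(x)-a_i)/\omega_i$ if $\omega_i>0$, and $c_i=e(x)$ otherwise. Then $c_i\in C(x)$, $\xi(x,c_i)=1$, and
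$$\phi(a_i)=M_i-\omega_i\phi(c_i),\quad\forall\phi\in T(x).$$
For $\delta>0$, choose $\phi\in T(x)$ with $\phi(c_i)\geqslant\alpha-\delta$ for all $i$. Then $\phi(a_i)\leqslant\eta_\alpha(x,a_i)+\delta\omega_i$, which is negative for small $\delta$. ∎

The next result is a Carathéodory theorem in which the dimension of the range replaces that of the domain. It uses the Borsuk–Ulam theorem in the spirit of the topological Radon theorem [2].

**THEOREM 2.1.** *Let $K\neq\{0\}$ be a convex cone in an $m$-dimensional space $X$. Let $Y\subset E$ be convex and $h:Y\to X$ continuous and $K$-quasiconvex. If $A\subset Y$ and $y\in\operatorname{co}A$, there is a simplex with at most $m$ vertices, all in $A$, whose relative interior contains a point $y'$ with $h(y)\leqslant h(y')$.*

*Proof.* Choose $v_1,\ldots,v_r\in A$ and $y'\in\Delta=\operatorname{co}\{v_1,\ldots,v_r\}$ with $h(y)\leqslant h(y')$ and with $r$ minimal. By Carathéodory's theorem, the $v_i$ are affinely independent and $y'$ is relatively interior to $\Delta$.

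Suppose that $r>m$, and fix $c\in K\setminus\{0\}$. For $d$ in the unit sphere $S^{r-2}$ of the direction space of $\Delta$, let $b(d)$ be the point where the ray from $y'$ in direction $d$ leaves $\Delta$. The map
$$S^{r-2}\to X/Rc,\qquad d\mapsto h(b(d))+Rc,$$
is continuous, and its target has dimension $m-1\leqslant r-2$. By the Borsuk–Ulam theorem, $h(b(d))-h(b(-d))\in Rc$ for some $d$. After a change of sign of $d$, we have $h(b(-d))\leqslant h(b(d))$.

Since $y'$ lies between $b(-d)$ and $b(d)$, quasiconvexity gives
$$h(y)\leqslant h(y')\leqslant h(b(d)).$$
But $b(d)$ lies in a facet of $\Delta$, contrary to the minimality of $r$. ∎

**THEOREM 2.2.** *Let $x\in X$, let $Y\subset E$ be convex, and let $y\in Y$ and $h:Y\to X$. Assume one of the following:*

(a) *$h$ is $C(x)$-quasiconvex at $y$, and $k=\dim Y+1\leqslant\infty$;*

(b) *$h$ is continuous and $C(x)$-quasiconvex, and $k=\dim X<\infty$.*

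*If $0\leqslant\alpha\leqslant\kappa_k(x)$, then*
$$y\notin\operatorname{co}\{v\in Y:\eta_\alpha(x,h(v)-h(y))<0\}.$$

*Proof.* Suppose otherwise. Then there are finitely many points $v_1,\ldots,v_r$ in the set in braces, with $r\leqslant k$, and a point $y'$ in their convex hull, such that $h(y)\leqslant h(y')$ and $h$ is $C(x)$-quasiconvex at $y'$. In case (a), take $y'=y$ and use Carathéodory's theorem. In case (b), use Theorem 2.1.

By Proposition 2.3, some $\phi\in T(x)$ satisfies $\phi(h(v_i))<\phi(h(y))$ for all $i$. Lemma 2.1(ii) gives $\phi(h(y'))<\phi(h(y))$, a contradiction. ∎

Theorem 2.2 does not assert that the scalarized map is quasiconvex. For polyhedral cones, no continuous strongly monotone function can guarantee that.

**PROPOSITION 2.4.** *Let $K\subset R^m$, $m\geqslant2$, be a polyhedral ordering cone. Let $\Phi:R^m\to R$ be continuous, with $\Phi(a-c)<\Phi(a)$ for all $a$ and all $c\in K\setminus\{0\}$. Then $\Phi\circ h$ fails to be quasiconvex for some continuous $K$-quasiconvex $h:[-1,1]\to R^m$.*

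*Proof.* Suppose not. Affine maps $h$ show that $L=\{a:\Phi(a)\leqslant\Phi(0)\}$ is convex. It is closed, has interior points and omits $e$. Hence it has a boundary point $p$ with a unique outer normal $s$, up to scaling. Since $p-c\in\operatorname{int}L$ for $c\in K\setminus\{0\}$, the functional $s$ is interior to the dual cone. It is therefore proportional to no element of the finite set $T$.

Choose $w$ with $s(w)=0$ and $|\phi(w)|>2$ for all $\phi\in T$. Put
$$h(t)=p+\delta\big(tw+(1-2|t|)e\big).$$
Each $\phi\circ h$ is monotone, so $h$ is $K$-quasiconvex. For small $\delta>0$, uniqueness of the normal gives $h(\pm1)\in L$, whereas $h(0)\notin L$. This is a contradiction. ∎

## 3. Generalized Quasi-equilibrium Problem

**DEFINITION 3.1.** A feasible pair $(y,z)$ is an *$\alpha$-solution* of (GQEP) if
$$\eta_\alpha\big(g(y),f(y,z,v)-f(y,z,y)\big)\geqslant0,\quad\forall v\in Q(y).$$
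It is a *properly efficient solution* if this holds for some $\alpha\in(0,1]$.

**REMARK 3.1.** The $0$-solutions are the weak solutions. By Remark 2.1, properly efficient solutions are strong. For $\alpha>0$, the inequality says that the largest gain from a deviation, measured over $T(g(y))$, is at most $(1-\alpha)/\alpha$ times the largest loss. For $R^m_+$ this is Geoffrion's proper efficiency [11].

We need the following version of the theorem of Shafer and Sonnenschein [21], and include a proof for locally convex spaces.

**LEMMA 3.1.** *Let $Y_1,\ldots,Y_r$ and $D$ be nonempty compact convex sets in locally convex Hausdorff spaces, and let $Y=\prod_iY_i$. Let $Q_i:Y\to2^{Y_i}$ be continuous and $V:Y\to2^D$ upper semi-continuous, all with nonempty closed convex values. Suppose that each $P_i:Y\times D\to2^{Y_i}$ has an open graph and satisfies $y_i\notin\operatorname{co}P_i(y,z)$ everywhere. Then there is $(y,z)$ such that $z\in V(y)$ and, for all $i$,*
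$$y_i\in Q_i(y),\qquad P_i(y,z)\cap Q_i(y)=\varnothing .$$

*Proof.* Let $S$ be the compact set of pairs with $y\in\prod_iQ_i(y)$ and $z\in V(y)$. Suppose that the conclusion fails. Each point of $S$ then has an open neighborhood $O$, an index $i$ and a compact convex set $B\subset Y_i$ such that
$$B\subset P_i(y,z),\qquad B\cap Q_i(y)\neq\varnothing,\qquad\forall(y,z)\in O.$$
Here we use the open graph of $P_i$ and the lower semi-continuity of $Q_i$. Choose finitely many such triples $(O_j,i_j,B_j)$, $j\geqslant1$, and compact sets $S_j\subset O_j$ that cover $S$.

For each $i$, take a continuous partition of unity $\beta_{i0}$, $\beta_{ij}$ ($i_j=i$) on $Y\times D$. We require that $\beta_{ij}$ is supported in $O_j$, and that $\beta_{i0}=0$ on every $S_j$ with $i_j=i$. Omitting terms with zero coefficient, define
$$\Gamma_i(y,z)=\beta_{i0}(y,z)Q_i(y)+\sum_{j:\,i_j=i}\beta_{ij}(y,z)\big(Q_i(y)\cap B_j\big).$$
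This is a nonempty compact convex subset of $Q_i(y)$. The map $\Gamma_i$ has a closed graph, because $Q_i$ has one and $Y_i$ is compact.

By the Fan–Glicksberg theorem [13], the map $\prod_i\Gamma_i\times V$ has a fixed point $(y,z)$. It lies in $S$, hence in some $S_j$. For $i=i_j$ we obtain $y_i\in\operatorname{co}P_i(y,z)$, a contradiction. ∎

**THEOREM 3.1.** *For a quasiconvex problem, put $k=\min\{\dim Y+1,\dim X\}$. For a problem that is only diagonally quasiconvex, put $k=\dim Y+1$.*

(i) *The problem has an $\alpha$-solution with $\alpha=\inf_{y\in Y}\kappa_k(g(y))$.*

(ii) *Suppose that $\dim X$ and $k$ are finite and that*
$$\nu\big(C(g(y))\big)>k,\quad\forall y\in Y.$$
*Then $\alpha>0$. Thus the problem has a properly efficient solution, with a trade-off bound independent of $f$, $Q$ and $V$.*

*Proof.* Define
$$P(y,z)=\{v\in Y:\eta_\alpha(g(y),f(y,z,v)-f(y,z,y))<0\}.$$
Its graph is open by Lemma 1.1, and $y\notin\operatorname{co}P(y,z)$ by Theorem 2.2. Lemma 3.1 with $r=1$ proves (i). Part (ii) follows from Proposition 2.1(ii) with $A=g(Y)$. ∎

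**REMARK 3.2.** Every $\alpha$-solution is a weak solution, since $\eta_\alpha\leqslant\xi$. So, for pointed cones, part (i) contains Theorem 3.2 of [7]. If the cones lie in the open dense set of Proposition 2.2, part (ii) applies to every quasiconvex problem, whatever the dimension of $Y$.

The first application concerns games. It is not a special case of Theorem 3.1, because a product of cones has $\nu=2$.

**COROLLARY 3.1.** *Let $Y_i$ and $Q_i$ be as in Lemma 3.1. Let player $i$ have a domination structure $C_i$ on a finite-dimensional space $X_i$, and continuous maps $g_i,F_i:Y\to X_i$. Suppose that, for all $y$ and $i$, the cost $F_i(\cdot,y_{-i})$ is $C_i(g_i(y))$-quasiconvex and*
$$\nu\big(C_i(g_i(y))\big)>\min\{\dim Y_i+1,\dim X_i\}.$$
*Then there is $y\in Y$ such that each $y_i$ is a properly efficient point of $F_i(\cdot,y_{-i})$ on $Q_i(y)$, with respect to $C_i(g_i(y))$.*

*Proof.* Choose $\alpha_i>0$ by Proposition 2.1(ii), and put
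$$P_i(y)=\{v\in Y_i:\eta_{\alpha_i}(g_i(y),F_i(v,y_{-i})-F_i(y))<0\}.$$
Apply Theorem 2.2 and Lemma 3.1, with $D$ a single point. ∎

The second application concerns the ordinary Pareto order, when many criteria are formed from a few attributes.

**COROLLARY 3.2.** *Consider a quasiconvex problem with the fixed cone $R^N_+$. Suppose that $f$ takes values in an $m$-dimensional subspace $L$ on which any $m$ coordinates are linearly independent. If $N>m(m-1)$, the problem has a strong solution.*

*Proof.* Put $K=L\cap R^N_+$. If $K=\{0\}$, every feasible pair is a strong solution, and one exists by Lemma 3.1 with $P=\varnothing$.

Otherwise, let $P(y,z)$ consist of those $v$ with $f_l(y,z,v)<f_l(y,z,y)$ for all but at most $m-1$ indices $l$. Its graph is open. A nonzero vector of $L$ has at most $m-1$ zero coordinates, so $P(y,z)$ contains every Pareto improvement on $y$. Any $m$ points of $P(y,z)$ strictly improve a common coordinate, and hence so does every point of their convex hull. Theorem 2.1, applied in $L$, shows that $y\notin\operatorname{co}P(y,z)$. Now apply Lemma 3.1. ∎

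## 4. Sharpness of the Existence Theorem

In this section the cone $K$ and the vector $e$ are fixed. In the problems that we construct, $D$ is a single point and $z$ is omitted. For an integer $n\geqslant1$, put
$$Y_n=\Big\{y=(y_0,\ldots,y_n)\in R^{n+1}_+:\ \sum_iy_i=(n+1)^2\Big\}.$$
Let $d_i\in R^{n+1}$ have $i$th coordinate $-n$ and all other coordinates $1$. Every $y\in Y_n$ has a coordinate $y_i>n$, and then $y+d_i\in Y_n$.

**THEOREM 4.1.** *Consider the class of all diagonally quasiconvex problems with cone $K$ and $\dim Y\leqslant n$.*

(i) *For $\alpha\in[0,1]$, they all have an $\alpha$-solution if and only if $\alpha\leqslant\kappa_{n+1}$.*

(ii) *If $\dim X<\infty$, the following are equivalent: they all have a strong solution; they all have a properly efficient solution; $\nu(K)>n+1$.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity, let $a_0,\ldots,a_n\in X$ be such that no $\phi\in T$ is negative on all of them. Take $Y=Y_n$, $Q\equiv Y$ and
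$$f(y,v)=\sum_{i=0}^n\big(1-2\|v-y-d_i\|_\infty\big)_+\,a_i .$$
Then $f(y,y)=0$, and $f(y,y+d_i)=a_i$ whenever $y+d_i\in Y$.

Given $\phi\in T$, choose $k$ with $\phi(a_k)\geqslant0$. If $y$ lies in the convex hull of a finite set, some point $v$ of that set has $v_k\leqslant y_k$. At this point only the term $i=k$ can be nonzero, so $\phi(f(y,v))\geqslant0$. By Lemma 2.1(ii), the problem is diagonally quasiconvex.

If $\nu(K)\leqslant n+1$, take $a_i=-c_i$, where $c_0,\ldots,c_n\in K\setminus\{0\}$ have infimum zero. The resulting problem has no strong solution.

If $\alpha>\kappa_{n+1}$, choose $c_i\in K$ with $\xi(c_i)=1$ and $t=\mu(c_0,\ldots,c_n)<\alpha$. The vectors $a_i=te-c_i$ are admissible in the construction, and $\eta_\alpha(a_i)\leqslant t-\alpha<0$. The resulting problem has no $\alpha$-solution. ∎

On a segment, the same criterion is exact for quasiconvex problems.

**PROPOSITION 4.1.** *Let $\dim X<\infty$. Every quasiconvex problem with cone $K$ and $\dim Y=1$ has a strong solution if and only if $(X,K)$ is an antilattice.*

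*Proof.* If $\nu(K)\geqslant3$, apply Theorem 3.1. Otherwise take nonzero $c_1,c_2\in K$ with infimum zero. Put $Y=[0,1]$, $Q\equiv Y$ and
$$f(y,v)=-(v-y)_+c_1-(y-v)_+c_2 .$$
Each $\phi\in T$ vanishes on $c_1$ or $c_2$, so $\phi\circ f(y,\cdot)$ is monotone. The problem is quasiconvex, and every $v\neq y$ improves on $y$. ∎

In higher dimensions, quasiconvexity at every point is a much stronger constraint, and the counterexample requires more work.

**THEOREM 4.2.** *For every $n\geqslant1$, there are a polyhedral ordering cone $K$ in a finite-dimensional space, with $\nu(K)=n+1$, and a quasiconvex problem with $Y=Y_n$ and $Q\equiv Y$ that has no strong solution.*

*Proof.* Let $H=\{w\in R^{n+1}:\sum_iw_i=0\}$ and $\Omega=Y_n-Y_n\subset H$. The affine functions $\lambda_i(w)=(1-w_i)/(n+1)$ satisfy $\lambda_i(d_j)=\delta_{ij}$ and $\lambda_i(0)=1/(n+1)$.

*Step 1: nested cut-off functions.* For $j\neq k$ in $\{0,\ldots,n\}$, define convex functions on $H$ as follows. If $j<n$, put
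$$G_j=\sum_{i>j}\lambda_i^2,\qquad G_{jk}=\begin{cases}G_j,&k>j,\\ G_j+(\lambda_k-\lambda_n)_+^4,&k<j.\end{cases}$$
Put $G_n=\lambda_0$ and $G_{nk}=\lambda_k$.

Let $j<j'$ and $k\notin\{j,j'\}$. The function $G_{jk}$ is nonnegative. At its zeros, $\lambda_i=0$ for $i>j$ and $\lambda_k\leqslant0$, so $G_{j'k}\leqslant0$ there. By compactness we can choose, in this order, positive numbers $\varepsilon_n,\ldots,\varepsilon_0$ smaller than $\frac12(n+1)^{-2}$ such that, on $\Omega$,
$$G_{jk}<2\varepsilon_j\ \Longrightarrow\ G_{j'k}<\varepsilon_{j'}$$
for all such $j,j',k$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions
$$\psi_j=\chi(G_j/\varepsilon_j),\qquad\psi_{jk}=\chi(G_{jk}/\varepsilon_j)$$
are quasiconcave, and
$$\psi_j(0)=0,\qquad\psi_j(d_i)=\delta_{ij}\quad(i\geqslant j).\tag{2}$$
On $\Omega$, the inequality $\psi_{jk}>0$ implies $\psi_{j'k}=1$ for $j'>j$, $j'\neq k$. Consequently,
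$$\sum_{j\neq k}b_j\psi_{jk}\ \text{ is quasiconcave on }\Omega\text{ whenever all }b_j\geqslant0.\tag{3}$$
Indeed, put $B_j=\sum_{j'>j,\,j'\neq k}b_{j'}$. For $B_j<t\leqslant B_j+b_j$, the sum is at least $t$ exactly where $b_j\psi_{jk}\geqslant t-B_j$.

By the fundamental theorem of calculus, $\psi_{jk}-\psi_j$ is the product of $G_{jk}-G_j$ and a $C^2$ function. The factor $G_{jk}-G_j$ is zero if $k>j$. It is $p_+\cdot p_+^3$, with $p=\lambda_k-\lambda_n$, if $k<j<n$. It is $p_+-(-p)_+$, with $p=\lambda_k-\lambda_0$, if $j=n$. We can therefore write
$$\psi_{jk}-\psi_j=\sum_{\sigma\in I_{jk}}(p_\sigma)_+\gamma_\sigma,\tag{4}$$
where the $I_{jk}$ are disjoint finite index sets, $\gamma_\sigma\in C^2(H)$, and $p_\sigma$ is affine with
$$p_\sigma(0)=0,\qquad p_\sigma(d_i)\leqslant0\quad(\sigma\in I_{jk},\ i\geqslant j).\tag{5}$$

*Step 2: auxiliary quasiconvex functions.* For $l=0,\ldots,n$, put $\ell_l(w)=(n+1)^2+1+w_l$, which is positive on $\Omega$. Put $L=\sum_l1/\ell_l$. The second derivative of $1/L$ in a direction $d\in H\setminus\{0\}$, with coordinates $d^{(l)}$, is
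$$\frac2{L^3}\bigg[\Big(\sum_l\frac{d^{(l)}}{\ell_l^2}\Big)^2-\sum_l\frac1{\ell_l}\sum_l\frac{(d^{(l)})^2}{\ell_l^3}\bigg].$$
This is negative by the Cauchy–Schwarz inequality, since $d$ has coordinates of both signs. Hence, for some $\varepsilon>0$, all the functions $1/(L\pm\varepsilon\gamma_\sigma)$ are positive and concave on $\Omega$.

A nonnegative convex function divided by a positive concave function is quasiconvex. Thus the functions $(p_\sigma)_+(L\pm\varepsilon\gamma_\sigma)$ are quasiconvex on $\Omega$. The functions $(p_\sigma)_+/\ell_l=(p_\sigma/\ell_l)_+$ are both quasiconvex and quasiconcave there.

*Step 3: the objective map.* Put $b_j(y)=\sum_{i\geqslant j}(y_i-n)_+$. Let $X_0$ be the Euclidean space with coordinates $a_j$, $a_\sigma$ and $a_{\sigma l}$. Define $U:Y_n\times Y_n\to X_0$ by
$$U_j=b_j(y)\psi_j,\qquad U_\sigma=b_j(y)(p_\sigma)_+\gamma_\sigma,\qquad U_{\sigma l}=b_j(y)\frac{(p_\sigma)_+}{\ell_l}\qquad(\sigma\in I_{jk}),$$
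where all functions on $H$ are evaluated at $v-y$. Let $T_0$ be the finite set of the linear functionals
$$a_j,\qquad\pm a_{\sigma l},\qquad\pm\varepsilon a_\sigma-\sum_la_{\sigma l},\qquad\tau_k(a)=\sum_{j\neq k}\Big(a_j+\sum_{\sigma\in I_{jk}}a_\sigma\Big).$$
By (3), (4) and Step 2, the function $\tau\circ U(y,\cdot)$ is quasiconcave for every $\tau\in T_0$.

The set $K_0=\{a:\tau(a)\geqslant0\ \text{for all }\tau\in T_0\}$ is given by $a_j\geqslant0$ and $a_\sigma=a_{\sigma l}=0$. Given at most $n$ nonzero elements of $K_0$, select a positive coordinate $a_j$ of each, and take an index $k$ that has not been selected. Then $\tau_k$ is positive on all of them.

By (2) and (5), $U(y,y)=0$. Let $i$ be the largest index with $y_i>n$, so that $b_i(y)>0$ and $b_j(y)=0$ for $j>i$. By (2) and (5) again, the only nonzero coordinate of $U(y,y+d_i)$ is $U_i=b_i(y)$. Hence
$$U(y,y+d_i)\in K_0\setminus\{0\}.\tag{6}$$

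*Step 4: the cone.* On $X=X_0\times R^2$, consider the functionals
$$\phi_{\tau,\rho}(a,s,t)=\rho\,\tau(a)+\rho^2\|\tau\|^2s+t,\qquad\tau\in T_0,\quad\rho\in\{1,\ldots,2n+1\}.$$
Let $K$ be the set on which all of them are nonnegative. The vector $e=(0,0,1)$ is interior to $K$, and $B^*$ is the convex hull of these functionals. They lie on the paraboloid $\{(u,\|u\|^2,1)\}$, so they are exactly the points of $T$.

Take $n$ nonzero elements $(a,s,t)$ of $K$. Those with $s=t=0$ have $a\in K_0\setminus\{0\}$, so Step 3 gives a functional $\tau=\tau_k$ positive on their first components. For each of the $n$ elements, $\phi_{\tau,\rho}(a,s,t)$ is then a nonzero polynomial in $\rho$ of degree at most two. Some $\rho\in\{1,\ldots,2n+1\}$ is a root of none of them. Thus one element of $T$ is positive on all $n$ vectors. It follows that $K$ is pointed and $\nu(K)\geqslant n+1$.

Put $f=-(U,0,0)$. The problem is quasiconvex by Step 3 and Lemma 2.1(ii). It has no strong solution by (6). Finally, Theorem 3.1 forces $\nu(K)\leqslant n+1$. ∎

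For an arbitrary cone in $R^m$, the validity of a trade-off bound in all dimensions is decided in dimensions below $m$.

**THEOREM 4.3.** *Let $K\subset R^m$ be an ordering cone and $\alpha\in[0,1]$. The following are equivalent.*

(a) *Every quasiconvex problem with cone $K$ has an $\alpha$-solution.*

(b) *This holds whenever $Y$ is a simplex of dimension less than $m$.*

(c) *If $h$ is continuous and $K$-quasiconvex on a simplex with at most $m$ vertices $v_i$, then $\max_i\eta_\alpha(h(v_i)-h(y'))\geqslant0$ for every point $y'$ of the simplex.*

*Proof.* Clearly (a) implies (b).

Assume (c), and define $P$ as in the proof of Theorem 3.1. If $y\in\operatorname{co}P(y,z)$, apply Theorem 2.1 to $h=f(y,z,\cdot)$ and $A=P(y,z)$. Since $\eta_\alpha$ is nondecreasing, the resulting simplex and point $y'$ violate (c). Hence Lemma 3.1 gives (a).

Now suppose that (c) fails on a simplex $\Delta$ with vertices $v_0,\ldots,v_n$. Passing to a face, we may assume that $y'$ is relatively interior. Then $n\geqslant1$, since $\eta_\alpha(0)=0$. Use barycentric coordinates, and let $b$ be the barycenter. Fix $\theta\in(\frac1{n+1},\frac1n)$ and a continuous function $\beta:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac1{n+1}]$ and to $0$ on $[\theta,1]$. The map
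$$Q(y)=\operatorname{co}\{b+\beta(y_i)(v_i-b):\ i=0,\ldots,n\}$$
is continuous, and each $Q(y)$ contains a vertex of $\Delta$.

If $y_i\geqslant\theta$, every point of $Q(y)$ has $i$th coordinate at most $1/(n+1)$. Hence $y\in Q(y)$ implies $y_i<\theta$ for all $i$, and so $y_i>\delta:=1-n\theta$ for all $i$.

Let $\pi_y:\Delta\to\Delta$ multiply the $i$th coordinate by $y_i'/\max\{y_i,\delta\}$ and then normalize the sum to one. It fixes the vertices and maps segments onto segments. Moreover, $\pi_y(y)=y'$ if $y\in Q(y)$. Thus $f(y,v)=h(\pi_y(v))$ defines a quasiconvex problem on $\Delta$ without an $\alpha$-solution, and (b) fails. ∎

The last example shows that, for quasiconvex problems, $\nu$ alone does not decide solvability outside the range of Theorem 3.1.

**EXAMPLE 4.1.** Let $K\subset R^3$ be polyhedral with six facets. Then $\nu(K)=3$, as for the cone of Theorem 4.2 with $n=2$. Nevertheless, every quasiconvex problem with cone $K$ has a properly efficient solution.

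Otherwise, Theorem 4.3(c) fails along a sequence $\alpha\to0$. Suppress the index of the sequence, list the vertices as $v_1,v_2,v_3$ with repetitions if necessary, and put $u=h(y')-h(\cdot)$. Each $\phi\circ u$, $\phi\in T$, is quasiconcave and vanishes at $y'$. After relabelling, scaling and passing to a subsequence,
$$1=\|u(v_3)\|\leqslant\|u(v_2)\|,\qquad u(v_i)/\|u(v_i)\|\to c_i\in K\setminus\{0\}.$$
No $\phi\in T$ is positive on all three $c_i$. Hence the sets $T_i=\{\phi\in T:\phi(c_i)=0\}$ partition $T$ into three pairs.

Choose $w\in[v_2,v_3]$ with $y'\in[v_1,w]$. Far enough along the sequence, quasiconcavity gives three conclusions:

- $\phi(u(w))\leqslant0$ for $\phi\in T_2\cup T_3$, because $\phi(u(v_1))>0$;
- $\phi(u(w))\geqslant-o(1)$ for $\phi\in T_3$;
- $\phi(u(w))$ is bounded below by a positive constant for $\phi\in T_1$.

A limit point of $u(w)/\|u(w)\|$ therefore vanishes on $T_3$, and so is a nonzero multiple of $c_3$. It is also nonnegative on $T_1$ and nonpositive on $T_2$. This is impossible, since $c_3$ is positive on $T_1\cup T_2$.

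## 5. Conclusions

For pointed cones in a finite-dimensional space, the hypotheses that give weak solutions in [7] give properly efficient solutions once $\nu>\min\{\dim Y+1,\dim X\}$. The threshold $\dim Y+1$ cannot be lowered for any finite positive $\dim Y$. For diagonally quasiconvex problems on finite-dimensional sets, it is exact for each such cone, and so is the trade-off constant.

For quasiconvex problems, we have not classified the individual cones with $3\leqslant\nu\leqslant\min\{\dim Y+1,\dim X\}$, where both behaviors occur, and we do not claim that the threshold $\dim X$ is optimal. For a fixed cone in $R^3$, only polyhedral cones with five facets remain undecided. Strong solvability can fail with three or four facets, and it holds for all other cones.
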